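# Inferential Privacy Without Knowing the Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal mechanisms for inferential privacy are tailored to the prior that links the secret to the disclosed state, and they can lose their guarantee when that prior is wrong. We show that, on a long sequence of records, the prior need not be known. Consider $N$ records from a fixed finite alphabet, each holding a secret and a state, and a decision maker who earns an average of bounded per-record rewards. For every fixed $\varepsilon>0$ and order $k=o(\log N)$, we construct one mechanism that is $\varepsilon$-inferentially private about each secret under *every* time-homogeneous Markov chain of order $k$. This guarantee has no mixing assumption and no failure probability. If the records come from a fixed chain in this class with positive transition probabilities, the utility is within $N^{-1/2+o(1)}$ of that of the best mechanism that knows this chain and is private under it alone. The construction uses known-prior mechanisms as black boxes: it announces an estimate of the chain and edits the data to fit the estimate. Conversely, when neither the mechanism nor the decision rule may depend on the prior, the exponent $1/2$ is optimal, and vanishing loss is impossible in general if $\varepsilon=0$ or if $k$ is not $o(\log N)$.

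## 1 Introduction

A disclosure about one variable is also evidence about everything correlated with it. Suppose a retailer publishes a daily indicator of demand for its suppliers. Demand depends on whether the retailer offered confidential discounts that day, and both quantities persist over time. The retailer wants a useful indicator that tells competitors little about the discount on any given day.

*Inferential privacy* [9] asks that no output change the odds between two values of a secret by more than a factor $e^\varepsilon$. Those odds are computed under a prior. A designer who knows the prior can use the randomness already in the data, and sometimes needs no noise at all. The retailer, however, has a single history of data, and a competitor may understand the market better than it does. *Pufferfish privacy* [13] addresses this by requiring the same bound under every prior in a class. This raises a basic question: *how much utility does it cost to be private under a whole class of priors, compared with being private under the true one?*

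We study records $X_i=(S_i,Y_i)$, $i=1,\dots,N$, where $S_i$ is a secret and $Y_i$ is a state. The mechanism must protect each $S_i$ under all Markov chains of order $k$, including reducible, periodic and arbitrarily slow ones. It competes against a mechanism that is told the true chain $P$, may process all records jointly, and has to be private only under $P$. We call the difference in utility the *regret*.

Wang, Zheng, Lin, Fanti and Wu [19] studied optimal inferentially private disclosure of one binary state under a known prior, and found a closed form for binary secrets. They asked whether the known-prior assumption can be relaxed toward Pufferfish privacy while keeping optimality guarantees. We answer this for sequences of records, with arbitrary finite secrets and states:

1. **A black-box reduction from Pufferfish privacy to inferential privacy.** For $\varepsilon>0$ and large $N$, we give a procedure that announces a chain $Q$ and edits the data. Running *any* mechanism that is $\varepsilon$-private under $Q$ on the edited data gives a release that is $\varepsilon$-private under all chains of order $k$, with the same $\varepsilon$ (Theorem 5.1).

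2. **Known-prior utility at the optimal exponent.** For fixed $\varepsilon>0$ and $k=o(\log N)$, the regret is at most $N^{-1/2+o(1)}$ at every fixed chain in the class with positive transitions. Regret $\Omega(1/\sqrt{N\log N})$ is unavoidable already for independent records with binary secrets and states (Proposition 6.1).

3. **An exact boundary.** Vanishing regret, for all additive decision problems and all such chains, is possible if and only if $\varepsilon>0$ and $k=o(\log N)$ (Theorem 6.1).

4. **Universal optimality with an unknown prior.** For independent, identically distributed records with full support and binary secrets and states, one release achieves the regret bound for all rewards in $[0,1]$ simultaneously (Corollary 5.1).

The lower bounds assume that the decision rule, like the mechanism, is not told the prior.

**Related work.** Known-prior disclosure was studied under perfect privacy by He, Sandomirskiy and Tamuz [12] and Strack and Yang [18], and under more general constraints in [19, 21].

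The closest work on unknown priors is by Lopuhaä-Zwakenberg and Goseling [14]. They show that a single-record mechanism that is private under all priors is nearly a locally differentially private mechanism. They obtain better utility by protecting only a confidence set built from public data. Grosse et al. [10] design mechanisms for pointwise maximal leakage from an estimated prior, with a probability of failure. Diaz et al. [7] bound the effect of estimation error on average leakage.

For dependent records, Song, Wang and Chaudhuri [17] calibrate noise to the worst prior in the class. Our class contains chains that never move, for which this calibration puts noise of order $N/\varepsilon$ on a count. Recent work also treats perfect privacy for Markov sources [22], Pufferfish composition [2], and release calibration for Markov processes [16]. We know of no earlier published mechanism that combines pure privacy under all Markov chains with convergence to the exact known-prior optimum.

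Several of our tools are borrowed. Replacing inputs by surrogates with a prescribed law is an idea from Bayesian mechanism design [3, 4, 11]. The symbol-by-symbol coupling is Marton's [15]. The sufficiency and enumeration of transition counts are classical [1, 6, 20]. Our preliminary estimate uses the Markov quilt argument [17], a test in the spirit of propose-test-release [8], and the folklore device of mixing with a uniform output.

**Relation to Wang et al. [19].** Their optimal mechanisms generally meet some privacy constraints with equality, so a small error in the prior can break them. With dependent records there is a further obstacle: the known-prior optimum is an arbitrary function of the whole path, and we have no description of it. We therefore leave the mechanism alone and change its input. An ordinary coupling is not enough, because privacy must hold for every secret and every output, however rare. Our coupling controls each coordinate conditionally on the *entire* edited path. A decoy input covers the paths on which this control fails.

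## 2 Problem Formulation

Let $\mathcal X=\mathcal S\times\mathcal Y$ be finite, with $|\mathcal S|\ge2$ and $d=|\mathcal X|$. The data are $X=(X_1,\dots,X_N)$, where $X_i=(S_i,Y_i)$. For $1\le k<N$, the *context* at time $j\ge k$ is $C_j=(X_{j-k+1},\dots,X_j)$. The class $\Theta_k$ consists of all laws
$$P(x)=P_{\rm init}(c_k)\,P[x],\qquad P[x]:=\prod_{j=k+1}^N P(x_j\mid c_{j-1}),$$
with any initial law and any transition kernel. These classes increase with $k$ and contain all i.i.d. laws.

A chain is *$p$-positive* if all its transition probabilities are at least $p$, and *positive* if this holds for some $p>0$. We write $\|P-Q\|=\max_{c,b}|P(b\mid c)-Q(b\mid c)|$, which ignores initial laws. Hamming distance is denoted $d_H$.

### 2.1 Privacy Metric

A mechanism $\mathcal M$ is a randomized map from $\mathcal X^N$ to a finite set. Its output is $T$.

**Definition 2.1.** $\mathcal M$ is *$\varepsilon$-inferentially private ($\varepsilon$-IP) under $P$* if, for $X\sim P$,
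$$\mathbb P(T=t\mid S_i=s)\le e^\varepsilon\,\mathbb P(T=t\mid S_i=s')$$
for all $t$, all $i$, and all values $s,s'$ of $S_i$ with positive probability. It is *$\varepsilon$-Pufferfish private for $\Theta_k$* if it is $\varepsilon$-IP under every $P\in\Theta_k$.

### 2.2 Utility and Regret

A *decision problem* is a finite set $\mathcal T$ of decisions and a payoff $r:\mathcal X^N\times\mathcal T\to[0,1]$ such that $|r(x,t)-r(x',t)|\le d_H(x,x')/N$. The main example is an *additive* problem. There $\mathcal T=\mathcal A^N$ and $r(x,a)=\frac1N\sum_i r_0(y_i,a_i)$, for a fixed finite action set $\mathcal A$ and reward $r_0\in[0,1]$.

Post-processing preserves privacy, so we may fold the decision rule into the mechanism and let $T$ be the decision. Define
$$U(P,\mathcal M)=\mathbb E_P\,r(X,T),\qquad V(P)=\max\{U(P,\mathcal M):\mathcal M\text{ is }\varepsilon\text{-IP under }P\}.$$
The maximum is a finite linear program. The *regret* of $\mathcal M$ at $P$ is $V(P)-U(P,\mathcal M)$.

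## 3 Types and Typical Paths

Throughout §3–§5, fix $k\ge1$, $N\ge3$, $\varepsilon>0$ and $0<p\le 1/(2d)$. Put
$$G=p^{-(k+1)},\qquad B=\lceil100\,G\ln N\rceil,\qquad\bar\varepsilon=\min\{\varepsilon,1\},\qquad\alpha=\frac{B^{17}}{\bar\varepsilon\sqrt N}. \tag{1}$$
The regret bound will be $\alpha$, so **we assume $\alpha<1$**. We make no attempt to optimize powers of $B$. The following consequences of (1) are used without comment:
$$\max\{16,\,k,\,d^{k+1},\,p^{-2}\}\le G\le B/100,\qquad N^G\le e^{B/100},\qquad\bar\varepsilon\sqrt N>B^{17}.$$
We also set
$$\Delta=B^4/\sqrt N,\qquad\Lambda=B^{10},\qquad\delta=e^{-\Lambda/2},\qquad L=\lceil B^{16}/\bar\varepsilon\rceil\le\sqrt N .$$

For a path $x$ and an interval $I\subseteq\{k+1,\dots,N\}$, let
$$n_{cb}(I)=\#\{j\in I:c_{j-1}=c,\ x_j=b\},\qquad n_c(I)=\sum_b n_{cb}(I).$$
The *type* $H(x)$ consists of the initial context $c_k$ and the counts on the full interval. Let $\mu_h$ be the uniform law on paths of type $h$. Under every $P\in\Theta_k$, the probability of a path depends only on its type. Hence **the law of $X$ given $H=h$ is $\mu_h$, whatever the chain**.

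**Definition 3.1.** A path is *$(Q,\lambda)$-typical* if, for all intervals $I$ and all $c,b$,
$$n_{cb}(I)\ge Q(b\mid c)\,n_c(I)-\sqrt{\lambda|I|}.$$

**Lemma 3.1.** *Let $Q\in\Theta_k$ be $p$-positive and let $\lambda\ge B$.*

*(a) There is a law $R_{Q,\lambda}$ on $\mathcal X^N$ with $Q[x]\le e^{-\lambda}R_{Q,\lambda}(x)$ for every path $x$ that is not $(Q,\lambda)$-typical. In particular, these paths have total $Q$-probability at most $e^{-\lambda}$.*

*(b) On a $(Q,\lambda)$-typical path, $n_c(I)\ge4|I|/B^2$ for every $c$ whenever $|I|\ge B^4\lambda$.*

The proof is in Appendix A. From now on, *typical* means $(Q,\Lambda)$-typical, and $R_Q=R_{Q,\Lambda}$ is the *decoy law*. A type $h$ is *$Q$-plausible* if
$$Q[h]:=\sum_{x:H(x)=h}Q[x]\ \ge\ \delta .$$

**Lemma 3.2.** *Let $Q\in\Theta_k$ be $p$-positive.*

*(a) If $h$ is $Q$-plausible, then $\mu_h(x)\le\delta R_Q(x)$ for every atypical $x$.*

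*(b) If $X\sim P\in\Theta_k$ and $\|P-Q\|\le\Delta$, then $H(X)$ is $Q$-plausible with probability at least $1-e^{-B}$.*

The proof is in Appendix B. Part (a) is a pointwise bound. It will let us treat atypical data without adding a failure probability to the privacy guarantee.

## 4 Enforcing a Prior

Fix a $p$-positive *reference chain* $Q\in\Theta_k$, with any initial law. We show how to turn data of plausible type into an exact sample from $Q$, in such a way that privacy for the edited secrets implies privacy for the original ones.

### 4.1 Coupling on a window

For an integer *margin* $m\ge k$, let $W=\{m+1,\dots,N-m\}$, which may be empty. Put $D_i=\min\{i,N+1-i\}$, so that $i\in W$ exactly when $m<D_i$.

Let $Z(x)$ consist of all symbols outside $W$ and the counts $n_{cb}(W)$. The context at the start of the window and these counts determine the context at its end, by comparing entries to and exits from each context. Thus $Z$ determines $H$.

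For $j\in W$, let $u_j$ be the law of the $j$th symbol of a uniformly random path that shares the values $Z(x)$ and $x_1,\dots,x_{j-1}$ with $x$. Define a kernel $K_m(\tilde x\mid x)$ as follows. Draw $\tilde x_1,\dots,\tilde x_k$ from $Q_{\rm init}$. For $j=k+1,\dots,N$, put $q_j=Q(\cdot\mid\tilde c_{j-1})$, and:

- If $j\notin W$, draw $\tilde x_j$ from $q_j$.
- If $j\in W$, set $\tilde x_j=x_j$ with probability $\min\{1,q_j(x_j)/u_j(x_j)\}$. Otherwise draw $\tilde x_j$ proportionally to $(q_j-u_j)_+$.

The second rule is a maximal coupling of $u_j$ and $q_j$.

**Lemma 4.1.** *Let $h$ be any type, $X\sim\mu_h$ and $\tilde X\sim K_m(\cdot\mid X)$.*

*(a) $\tilde X$ has law $Q$ and is independent of $Z(X)$.*

*(b) For every $i\in W$ and every $\tilde x$ with $Q(\tilde x)>0$,*
$$\mathbb P\big(X\text{ is typical},\ X_i\ne\tilde x_i\ \big|\ \tilde X=\tilde x\big)\le\frac{B^{14}}{\sqrt{D_i-m}} .$$

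The proof is in Appendix C.

### 4.2 Hiding the window

The bound in Lemma 4.1 is useless near the ends of the window. We therefore choose the margin at random and keep it hidden. Let $m>L^2$ be independent of the data, with
$$\mathbb P(m>j)=L/\sqrt j\qquad\text{for all integers }j\ge L^2 .$$
Let $K$ be the resulting mixture of the kernels $K_m$. With this tail, every record is far more likely to lie outside the window than to be edited inside it.

> **Algorithm 1: $\mathrm{Enforce}_Q(x)$.**
> 1. With probability $1/N$, draw $x'\sim R_Q$ and return $\tilde X\sim K(\cdot\mid x')$.
> 2. Otherwise, if $H(x)$ is $Q$-plausible, return $\tilde X\sim K(\cdot\mid x)$.
> 3. Otherwise, return a fresh sample $\tilde X\sim Q$.

Neither the margin nor the branch taken is released.

**Lemma 4.2.** *Let $\mathcal M$ be $\varepsilon$-IP under $Q$, and let $T=\mathcal M(\mathrm{Enforce}_Q(X))$. For each $i$ and $t$ there is a number $f\ge0$ such that*
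$$f\le\mathbb P_{X\sim\mu_h}(T=t\mid S_i=s)\le e^{\varepsilon-B^6/\sqrt N}f$$
*for all types $h$ and all $s$ with $\mu_h(S_i=s)>0$.*

The proof is in Appendix D. Since $f$ does not depend on $h$, the same bounds hold after averaging over types. The composed mechanism is therefore $\varepsilon$-Pufferfish private for $\Theta_k$. It also leaves a budget of $B^6/\sqrt N$ unused, which will pay for choosing $Q$.

**Lemma 4.3.** *Let $h$ be $Q$-plausible, $X\sim\mu_h$ and $\tilde X=\mathrm{Enforce}_Q(X)$. Then $\mathbb E\,d_H(X,\tilde X)\le12L\sqrt N$. For every decision problem and every mechanism $\mathcal M$,*
$$\mathbb E\,r(X,\mathcal M(\tilde X))\ge U(Q,\mathcal M)-12L/\sqrt N .$$

The proof is also in Appendix D.

### 4.3 Stability of the known-prior optimum

The same construction compares the optima of two nearby chains, without any knowledge of the optimal mechanisms.

**Lemma 4.4.** *If $P,Q\in\Theta_k$ are $p$-positive and $\|P-Q\|\le\Delta$, then $V(Q)\ge V(P)-13L/\sqrt N$ for every decision problem.*

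*Proof.* Let $\mathcal M_P$ attain $V(P)$. By Lemma 4.2, $\mathcal M_P\circ\mathrm{Enforce}_P$ is $\varepsilon$-IP under $Q$. By Lemma 3.2(b), data from $Q$ have a $P$-plausible type except with probability $e^{-B}$. Lemma 4.3 then gives utility at least $V(P)-12L/\sqrt N-e^{-B}$. ∎

## 5 Mechanism Design with an Unknown Prior

### 5.1 Step 1: Choose the reference chain

Let $\mathcal Q$ be the set of $p$-positive chains in $\Theta_k$ with uniform initial law and transition probabilities that are multiples of $1/N$. It is nonempty, and $|\mathcal Q|\le N^G\le e^{B/100}$. Fix a default element $Q_*\in\mathcal Q$.

> **Algorithm 2: $\mathrm{Estimate}(x)$.**
> 1. With probability $1/N$, return a uniformly random element of $\mathcal Q$.
> 2. Otherwise add independent Laplace noise of scale $\sqrt N$ to each full count $n_{cb}$. Call the result $\hat n_{cb}$, and put $\hat n_c=\sum_b\hat n_{cb}$.
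> 3. Test whether $\hat n_c\ge N/B^2$ and $\hat n_{cb}\ge\frac32p\,\hat n_c$ for all $c,b$. If not, return $Q_*$.
> 4. Round the kernel $\hat n_{cb}/\hat n_c$ to an element of $\mathcal Q$, moving each entry by at most $1/N$, and return it.

**Lemma 5.1.** *The output $\hat Q=\mathrm{Estimate}(X)$ is $(B^6/\sqrt N)$-IP under every $P\in\Theta_k$. If $P$ is $2p$-positive, then $\|\hat Q-P\|\le\Delta$ with probability at least $1-2/N$.*

The proof is in Appendix E. If no transition probability is small, the chain mixes quickly and the noise hides each secret. Otherwise the test almost always fails, even conditionally on a very unlikely secret.

### 5.2 Step 2: Run the known-prior mechanism

**Theorem 5.1.** *Let $k\ge1$, $N\ge 3$, $\varepsilon>0$ and $0<p\le1/(2d)$, and suppose that $\alpha<1$ in (1). For each $Q\in\mathcal Q$, let $\mathcal M_Q$ be any mechanism that is $\varepsilon$-IP under $Q$. Compute*
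$$\hat Q=\mathrm{Estimate}(X),\qquad\tilde X=\mathrm{Enforce}_{\hat Q}(X),\qquad T=\mathcal M_{\hat Q}(\tilde X).$$

*(a) The release $(\hat Q,T)$ is $\varepsilon$-Pufferfish private for $\Theta_k$.*

*(b) If $X\sim P$ for a $2p$-positive $P\in\Theta_k$, then $\mathbb E\,d_H(X,\tilde X)\le\alpha N$. If, in addition, each $\mathcal M_Q$ attains $V(Q)$ for a given decision problem, then*
$$\mathbb E\,r(X,T)\ge V(P)-\alpha .$$

*Proof.* The estimate depends on the data only through $H$. Hence, given $(H,\hat Q)=(h,Q)$, the data still have law $\mu_h$.

(a) Fix $P\in\Theta_k$, an index $i$ and an output $(Q,t)$. Let $f$ be given by Lemma 4.2 for $Q$ and $\mathcal M_Q$. Summing over types gives, for every $s$ of positive probability,
$$f\,\mathbb P(\hat Q=Q\mid S_i=s)\le\mathbb P(\hat Q=Q,T=t\mid S_i=s)\le e^{\varepsilon-B^6/\sqrt N}f\,\mathbb P(\hat Q=Q\mid S_i=s).$$
Use the upper bound for $s$, then Lemma 5.1, then the lower bound for $s'$. The total factor is $e^\varepsilon$.

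(b) Consider the event that $\|\hat Q-P\|\le\Delta$ and $H$ is $\hat Q$-plausible. By Lemma 5.1, and Lemma 3.2(b) with a union bound over $\mathcal Q$, it fails with probability at most $2/N+|\mathcal Q|e^{-B}\le3/N$.

For each pair $(h,Q)$ in this event, Lemma 4.3 bounds the conditional expected number of edits by $12L\sqrt N$. By Lemmas 4.3 and 4.4, the conditional expected payoff is at least
$$V(Q)-12L/\sqrt N\ge V(P)-25L/\sqrt N .$$
Both claims follow, since $25L/\sqrt N+3/N\le52B^{16}/(\bar\varepsilon\sqrt N)\le\alpha$. ∎

Positivity is used only for utility. Part (a) holds for all chains.

Algorithms 1 and 2 use polynomially many real operations and elementary random draws. The path counts needed for $u_j$ and $Q[h]$ come from formula (2) in Appendix C, after deleting unused contexts, and the tree sum there is a determinant. The decoy law is an explicit mixture of chains.

### 5.3 Independent records

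When the true records are independent, single-record mechanisms suffice. Privacy still holds against adversaries who believe in any Markov chain of order $k$.

**Corollary 5.1.** *Keep the parameters of Theorem 5.1.*

*(a) For every additive decision problem, there is a mechanism that is $\varepsilon$-Pufferfish private for $\Theta_k$ and has regret at most $\alpha$ at every $2p$-positive i.i.d. prior. Besides Algorithms 1 and 2, it solves one linear program with $d|\mathcal A|$ variables.*

*(b) If $|\mathcal S|=|\mathcal Y|=2$, one such release works for all additive decision problems simultaneously. Each decision maker best responds to the release using an announced prior.*

*Proof.* Fix a context $c_*$, and use as reference chain the i.i.d. law $Q'$ with marginal $\hat Q(\cdot\mid c_*)$. This chain is $p$-positive and is a function of $\hat Q$. For i.i.d. $P$ we have $\|Q'-P\|\le\|\hat Q-P\|$. So the proof of Theorem 5.1 applies with $Q'$ in place of $\hat Q$ in the last two stages.

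Under $Q'$, applying an optimal single-record mechanism independently to each record is $\varepsilon$-IP. It also attains $V(Q')$, because for any $\varepsilon$-IP mechanism the law of the $i$th action given $X_i$ is a feasible single-record mechanism. This proves (a).

For (b), we use Theorem 5.1 and Corollary 5.1 of [19]. For a binary secret, a binary state and a known prior, they give one $\varepsilon$-IP mechanism with at most four signals that maximizes expected reward in every decision problem. Apply it, for the prior $Q'$, to each $\tilde X_i$. Followed by the best response under $Q'$, it attains $V(Q')$ for every reward. ∎

## 6 Limits of Mechanism Design with an Unknown Prior

The lower bounds use the *guessing problem*: $\mathcal S=\mathcal Y=\mathcal A=\{0,1\}$ and $r_0(y,a)=\mathbf 1\{y=a\}$. Write $T=(A_1,\dots,A_N)$ and $\bar A=\frac1N\sum_iA_i$. If $P$ is i.i.d. with $S_i$ independent of $Y_i$, then releasing all states is perfectly private, so $V(P)=1$.

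**Theorem 6.1.** *Fix $\varepsilon\ge0$ and integers $1\le k_N<N$. The following are equivalent.*

*(a) $\varepsilon>0$ and $k_N=o(\log N)$.*

*(b) For all finite alphabets and every additive decision problem, there are mechanisms $\mathcal M_N$, $\varepsilon$-Pufferfish private for $\Theta_{k_N}$, whose regret tends to zero at every fixed positive chain that belongs to $\Theta_{k_N}$ for all large $N$.*

*When these hold, the regret can be made at most $N^{-1/2+o(1)}$ at every such chain.*

*Proof.* Assume (a), and put $p_N=\min\{1/(2d),\,e^{-\sqrt{(\ln N)/k_N}}\}$. Then $p_N\to0$ and $p_N^{-(k_N+1)}=N^{o(1)}$. Hence $\alpha=N^{-1/2+o(1)}$, and every fixed positive chain is eventually $2p_N$-positive. Apply Theorem 5.1, using a constant mechanism for the finitely many $N$ to which it does not apply.

For the converse, we show that (b) fails for the guessing problem in each of two cases.

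*Case 1: $\varepsilon=0$.* Consider the i.i.d. prior with $\mathbb P(S_i=1)=\sigma$ and $\mathbb P(Y_i=1\mid S_i=s)=q_s$. The probability $\mathbb P(T=t)$ is a polynomial in $\sigma$. For $0<\sigma<1$, privacy gives
$$\frac{\partial}{\partial\sigma}\mathbb P(T=t)=\sum_{i=1}^N\big[\mathbb P(T=t\mid S_i=1)-\mathbb P(T=t\mid S_i=0)\big]=0 .$$
So this probability equals its value at $\sigma=0$, which does not involve $q_1$. It also equals its value at $\sigma=1$, which does not involve $q_0$. Therefore $T$ has the same law under all i.i.d. priors.

Take $\sigma=1/2$ and $q_0=q_1=q\in\{1/4,3/4\}$. The regret is at least $|\mathbb E\bar A-q|$. For every $N$, this is at least $1/4$ at one of the two priors.

*Case 2: $k=k_N\ge c\ln N$ for some $c>0$ and infinitely many $N$.* Consider only those $N$. For $q\in\{1/4,3/4\}$, let $P_q$ be i.i.d. with $S_i$ independent of $Y_i$, $\mathbb P(Y_i=1)=q$ and $\mathbb P(S_i=1)=\sigma:=e^{-2/c}$. Let $z$ be the symbol $(1,0)$. Under $P_q(\cdot\mid S_1=0)$, the run $z^k$ appears with probability at most $N\sigma^k\le1/N$.

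Define $P_q'\in\Theta_k$ as follows. Its initial context is $z^k$ with probability $1/2$, and is otherwise drawn from $P_q(\cdot\mid S_1=0)$. From the context $z^k$ it always emits $z$. From any other context it emits a symbol as $P_q$ does, except that a symbol that would complete $z^k$ is replaced by $(0,0)$.

Under $P'_q$, the data equal $z^N$ when $S_1=1$. When $S_1=0$, their law is within total variation $1/N$ of $P_q(\cdot\mid S_1=0)$.

Let $E=\{\bar A\ge1/2\}$. Privacy under $P_q'$ puts $P'_q(E\mid S_1=0)$ within a factor $e^\varepsilon$ of the probability of $E$ on input $z^N$, for both values of $q$. Privacy under $P_q$ puts $P_q(E\mid S_1=0)$ within a factor $e^\varepsilon$ of $P_q(E)$. Chaining these comparisons gives
$$P_{3/4}(E)\le e^{4\varepsilon}\big(P_{1/4}(E)+2/N\big).$$
Vanishing regret at $P_q$ forces $\bar A\to q$ in probability. The left side would then tend to $1$ and the right side to $0$, a contradiction. ∎

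With $\sigma=0$, the argument of Case 2 works for every $k\ge1$. So positivity of the true chain cannot simply be dropped from (b).

The exponent $1/2$ cannot be improved, even by a mechanism designed for one particular prior.

**Proposition 6.1.** *For every $\varepsilon>0$ there is a positive i.i.d. prior $P_0$ with the following property. For all large $N$, every mechanism that is $\varepsilon$-IP under all i.i.d. priors has regret at least*
$$\frac1{25(1+e^\varepsilon)\sqrt{N\ln N}}$$
*at $P_0$ in the guessing problem.*

*Proof.* Let $\theta=1/(1+e^\varepsilon)$. Let $P_\eta$ be i.i.d. with $S_i$ uniform, $\mathbb P(Y_i=1\mid S_i=0)=1-\theta$ and $\mathbb P(Y_i=1\mid S_i=1)=\theta-\eta$. The prior $P_0$ is the example of [19, Proposition 5.1]. Releasing all states is $\varepsilon$-IP under it, so $V(P_0)=1$.

Under $P_\eta$, let $e_s=\mathbb P(A_i\ne Y_i\mid S_i=s)$. Privacy for the event $A_i=1$ gives $1-\theta-e_0\le e^\varepsilon(\theta-\eta+e_1)$, so $e_0+e_1\ge\eta$. Let $\phi(x)\in[0,1]$ be the expected fraction of errors on input $x$. Then $\mathbb E_\eta\phi\ge\eta/2$.

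Take $\eta=\theta/\sqrt{N\ln N}$ and $w=\ln N$. The likelihood ratio of one record is $1+\zeta$, with $\mathbb E_0\zeta=0$ and $|\zeta|\le\eta/\theta$. By Hoeffding's lemma, $\mathbb E_0(1+\zeta)^w\le e^{w^2\eta^2/(2\theta^2)}$. The likelihood ratio of the whole path therefore has $L^w(P_0)$ norm at most $\sqrt e$. Hölder's inequality gives
$$\eta/2\le\sqrt e\,(\mathbb E_0\phi)^{1-1/w}.$$
For large $N$ we have $\eta/(2\sqrt e)\ge1/N$ and $N^{-1/(w-1)}\ge e^{-2}$. Hence $\mathbb E_0\phi\ge\eta/(2e^{5/2})\ge\eta/25$. ∎

## 7 Conclusion

For long sequences from a positive Markov chain and fixed $\varepsilon>0$, protection under all chains of order $o(\log N)$ asymptotically costs nothing beyond protection under the true chain. Known-prior mechanisms can therefore serve as components of Pufferfish mechanisms. The results also give a new reason to relax perfect privacy: with an unknown prior, regret can stay bounded away from zero at $\varepsilon=0$, while it vanishes at every fixed $\varepsilon>0$.

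Several questions remain. Our constants make the guarantee asymptotic, and a practical version needs a much sharper analysis. The reduction sees the whole path before releasing anything. It protects the secrets one at a time, against adversaries who have no side information about other records. Finally, for dependent records, the known-prior optimum is defined by an exponentially large linear program, and we have not addressed its complexity.

# Appendix

## A Proof of Lemma 3.1

(a) For a nonempty interval $I$, a context $c$ and a symbol $b$, put $q=Q(b\mid c)$ and $\tau=4\sqrt{\lambda/|I|}$. Let $Q^{I,c,b}$ be the process that follows $Q$, except at times $j\in I$ with $C_{j-1}=c$. At those times, the probability of $b$ is multiplied by $e^{-\tau}$ and the row is renormalized. Let $R_{Q,\lambda}$ choose the initial context and the triple $(I,c,b)$ uniformly, and then run $Q^{I,c,b}$.

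Hoeffding's lemma gives $\ln(1-q+qe^{-\tau})\le-\tau q+\tau^2/8$. If $x$ violates typicality at $(I,c,b)$, it follows that
$$\ln\frac{Q^{I,c,b}[x]}{Q[x]}\ge\tau\big(q\,n_c(I)-n_{cb}(I)\big)-\frac{\tau^2|I|}8\ge4\lambda-2\lambda .$$
There are at most $N^2G^2\le e^B\le e^\lambda$ choices of initial context and triple. Hence $R_{Q,\lambda}(x)\ge e^\lambda Q[x]$. The last claim follows from $Q(x)\le Q[x]$.

(b) Let $\ell=|I|$, and let $c'$ be the context reached from $c$ by emitting $b$. Then
$$n_{c'}(I)\ge n_{cb}(I)-1\ge p\,n_c(I)-2\sqrt{\lambda\ell}.$$
Some context has count at least $\ell/d^k$, and every context can be reached from it in $k$ steps. So every context has count at least
$$\frac{p^k\ell}{d^k}-\frac{2\sqrt{\lambda\ell}}{1-p}\ge\frac{\ell}{G^2}-\frac{4\ell}{B^2}\ge\frac{4\ell}{B^2}.\qquad∎$$

## B Proof of Lemma 3.2

(a) For an atypical $x$ of type $h$, we have $\mu_h(x)=Q[x]/Q[h]\le e^{-\Lambda}R_Q(x)/\delta=\delta R_Q(x)$.

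(b) Condition on the initial context. For each $c$,
$$\sum_b\frac{P(b\mid c)^2}{Q(b\mid c)}\le1+\frac{d\Delta^2}{p}\le1+\frac{B^9}N .$$
Summing over the symbols from last to first gives $\sum_xP[x]^2/Q[x]\le e^{B^9}$, where $x$ ranges over paths with this initial context. There are at most $N^G\le e^B$ count vectors, so the implausible types have total $Q[\cdot]$-mass at most $e^B\delta$. By Cauchy–Schwarz, their probability under $P$ is at most
$$\exp\!\big(\tfrac12(B^9+B-B^{10}/2)\big)\le e^{-B}.\qquad∎$$

## C Proof of Lemma 4.1

We first bound the next-symbol law of a uniformly random word with given counts.

**Lemma C.1.** *Consider the words that follow a context $c$ and have transition counts $n$. Suppose that such a word exists and that $n_w\ge2$ for every context $w$. Then a uniformly random such word starts with $b$ with probability at least $(n_{cb}-1)/n_c$.*

*Proof.* Regard $n_{wb}$ as a number of parallel edges from $w$ to the context reached by emitting $b$. We use the BEST theorem, equivalently Whittle's formula [1, 5, 20]. Suppose every $n_w\ge1$, and out-degree minus in-degree at $w$ equals $\mathbf 1\{w=c\}-\mathbf 1\{w=v\}$. Then the number of words following $c$ with counts $n$ is
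$$\Phi_v(n)\prod_w\frac{n_w!}{\prod_bn_{wb}!},\qquad\Phi_v(n)=\sum_\varphi\prod_{w\ne v}\frac{n_{w\varphi(w)}}{n_w}. \tag{2}$$
Here $\varphi$ ranges over choices of one symbol for each context $w\ne v$ such that following these choices leads from every context to $v$. The formula says that an ordering of the exits at each context produces a word using all edges exactly when the last exits form a tree directed toward $v$.

The claim is trivial if $n_{cb}=0$. Otherwise, the words starting with $b$ are counted by (2) with the same $v$ and with $n_{cb}$ reduced by one. This multiplies the product of multinomial coefficients by $n_{cb}/n_c$. It multiplies each nonzero term of $\Phi_v$ by at least $1-1/n_{cb}$. The product of these two factors is $(n_{cb}-1)/n_c$. ∎

**Part (a).** Since $Z$ determines $H$, the data given $Z=z$ are uniform on the paths with that value. Hence
$$\mu_h(x)=\mu_h(Z=z)\prod_{j\in W}u_j(x_j).$$
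Let $\Gamma_j$ be the maximal coupling of $u_j$ and $q_j$ used by $K_m$. Put $\psi_j(b)=\Gamma_j(b,\tilde x_j)/q_j(\tilde x_j)$. This is a probability vector in $b$, supported on the support of $u_j$ and determined by $z$, $x_{<j}$ and $\tilde x$. By construction,
$$\mu_h(x)\,K_m(\tilde x\mid x)=\mu_h(Z=z)\,Q(\tilde x)\prod_{j\in W}\psi_j(x_j). \tag{3}$$
Summing over the window symbols of $x$, from last to first, leaves $\mu_h(Z=z)Q(\tilde x)$. This proves (a).

**Part (b).** Equation (3) also shows that, for $j\in W$,
$$\mathbb P(X_j=\tilde x_j\mid Z,X_{<j},\tilde X=\tilde x)=\psi_j(\tilde x_j)=\min\Big\{1,\frac{u_j(\tilde x_j)}{q_j(\tilde x_j)}\Big\}. \tag{4}$$
Put $J=D_i-m$. We may assume $J\ge B^{28}$, since the bound is otherwise trivial. Let $g=B^5$ and $\eta=B^8/\sqrt J\le1/2$. The $g$ steps $j=i-g+1,\dots,i$ all lie in $W$. Call such a step *good* if
$$u_j(b)\ge(1-\eta)\,Q(b\mid C_{j-1})\quad\text{for all }b.$$
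Goodness is determined by $Z$ and $X_{<j}$.

If $X$ is typical, all these steps are good. To see this, let $I=\{j,\dots,N-m\}$ be the rest of the window, with length $\ell\ge J\ge B^4\Lambda$. Lemma 3.1(b) gives $n_w(I)\ge4\ell/B^2\ge2$ for every $w$. With $c=C_{j-1}$, Lemma C.1 and typicality give
$$u_j(b)\ge\frac{n_{cb}(I)-1}{n_c(I)}\ge Q(b\mid c)-\frac{2\sqrt{\Lambda\ell}}{n_c(I)}\ge Q(b\mid c)-\frac{B^7}{\sqrt J}\ge(1-\eta)\,Q(b\mid c).$$

Now condition on $\tilde X=\tilde x$, and say that step $j$ *agrees* if $X_j=\tilde x_j$. By (4), a good step agrees with conditional probability at least $p/2$. If the preceding $k$ steps agree, the two contexts coincide and this probability is at least $1-\eta$.

Suppose all $g$ steps are good and step $i$ disagrees. Then one of two things happens.

- No $k$ consecutive steps agree. Each step is either bad or agreeing with conditional probability at least $p/2$. Considering $\lfloor g/k\rfloor$ disjoint blocks, this case has probability at most $(1-(p/2)^k)^{\lfloor g/k\rfloor}\le(1-G^{-2})^{B^4}\le1/N$.
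- Some good step disagrees immediately after $k$ agreements. This has probability at most $g\eta$.

The total is at most $1/N+B^{13}/\sqrt J\le B^{14}/\sqrt J$. ∎

## D Proofs of Lemmas 4.2 and 4.3

**The random margin.** Let $\omega_i=\mathbb P(i\notin W)=\mathbb P(m\ge D_i)$. It equals $1$ if $D_i\le L^2+1$, and $L/\sqrt{D_i-1}$ otherwise. Therefore
$$\omega_i\ge L/\sqrt N,\qquad\sum_i\omega_i\le2+4L\sqrt{N/2}\le5L\sqrt N. \tag{5}$$

For $j>L^2$ we have $\mathbb P(m=j)\le\frac L2(j-1)^{-3/2}\le1/j$. Suppose $\omega_i<1$, and write $D=D_i$. Splitting at $m=D/2$ gives
$$\mathbb E\Big[\frac{\mathbf 1\{m<D\}}{\sqrt{D-m}}\Big]\le\sqrt{\frac2D}+\frac2D\cdot2\sqrt{\frac D2}\le\frac5{\sqrt D}\le\frac{5\omega_i}L .$$
If $\omega_i=1$, this expectation is zero.

Put $\xi=B^{14}/L\le\bar\varepsilon/B^2$. For $X\sim\mu_h$ and $\tilde X\sim K(\cdot\mid X)$, Lemma 4.1(a) shows that $\tilde X$ has law $Q$ and is independent of $m$. Lemma 4.1(b) then gives
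$$\mathbb P\big(i\in W,\ X\text{ typical},\ X_i\ne\tilde X_i\ \big|\ \tilde X=\tilde x\big)\le5\xi\omega_i. \tag{6}$$

**Proof of Lemma 4.2.** Fix $i$ and $t$. Write $\omega=\omega_i$, $\gamma=1/N$ and $\beta=\bar\varepsilon/10$.

Let $\nu$ be the probability that $\mathcal M$ outputs $t$ on a sample from $Q$. Let $\nu_s$ be the same probability given that the sample's $i$th secret is $s$. Let $\nu_-$ be the minimum of $\nu_s$ over values $s$ of positive probability. By privacy under $Q$, every $\nu_s$ lies in $[\nu_-,e^\varepsilon\nu_-]$, and so does $\nu$.

Let $\kappa$ be the probability of output $t$ on the decoy branch. Put
$$y=(1-\gamma)(1-\omega)\nu_-,\qquad z=(1-\gamma)\omega\nu+\gamma\kappa .$$
Neither depends on $h$ or $s$. We claim that $F=\mathbb P_{X\sim\mu_h}(T=t\mid S_i=s)$ always satisfies
$$y+(1-\beta)z\le F\le e^\varepsilon y+(1+\beta)z. \tag{7}$$

Suppose first that $h$ is implausible or that $\omega=1$. Off the decoy branch, $\tilde X$ then has law $Q$ and is independent of $S_i$. So $F=(1-\gamma)(1-\omega)\nu+z$, and (7) holds.

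Now let $h$ be plausible and $\omega<1$. Then $D_i>L^2\ge2k$. Put $\pi_s=\mu_h(S_i=s)$ and $\tilde\pi_s=Q(S_i=s)\ge p$. Lemma 4.1 with the fixed margin $m=k$, together with Lemma 3.2(a), gives
$$|\pi_s-\tilde\pi_s|\le\delta+\frac{B^{14}}{\sqrt{D_i-k}}\le\frac{3B^{14}}{\sqrt{D_i}}\le3\xi\omega. \tag{8}$$
In particular, $\pi_s\ge p/2$.

Let $\mathbb P'$ denote probability on branch 2 of Algorithm 1. By Lemma 4.1(a),
$$\mathbb P'(T=t,S_i=s,i\notin W)=\omega\nu\pi_s,\qquad\mathbb P'(T=t,\tilde S_i=s,i\in W)=(1-\omega)\nu_s\tilde\pi_s .$$
Replacing $\tilde S_i$ by $S_i$ in the second probability changes it by at most
$$\mathbb P'(T=t,\ i\in W,\ X_i\ne\tilde X_i)\le5\xi\omega\nu+\delta\kappa .$$
Here the typical paths contribute at most $5\xi\omega\nu$ by (6), because $T$ depends on the data only through $\tilde X$. The atypical paths contribute at most $\delta\kappa$ by Lemma 3.2(a), because the decoy branch applies the same kernels $K$ and $\mathcal M$ to $R_Q$.

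Divide by $\pi_s$, and use (8) and $\nu_s\le\nu/p$. This gives
$$\big|\mathbb P'(T=t\mid S_i=s)-\omega\nu-(1-\omega)\nu_s\big|\le\Big(\frac6{p^2}+\frac{10}p\Big)\xi\omega\nu+\frac{2\delta}p\kappa\le\beta\omega\nu+\beta\gamma\kappa .$$
The last step uses $16G\xi\le\beta$ and $2\delta/p\le N^{-2}\le\beta\gamma$. Since $F=(1-\gamma)\mathbb P'(T=t\mid S_i=s)+\gamma\kappa$, we obtain (7).

Set $f=y+(1-\beta)z$. We have $e^{-\varepsilon}\le1-\bar\varepsilon/2=1-5\beta$, so $e^{-\varepsilon}(1+\beta)\le1-4\beta$. Also, $\nu\ge\nu_-$ implies $z\ge\omega(y+z)\ge\omega f$. Hence
$$e^\varepsilon y+(1+\beta)z\le e^\varepsilon(f-3\beta z)\le e^{\varepsilon-3\beta\omega}f .$$
By (5), $3\beta\omega\ge0.3\,B^{16}/\sqrt N\ge B^6/\sqrt N$. ∎

**Proof of Lemma 4.3.** On branch 2, (6) and Lemma 3.2(a) give
$$\mathbb P'(X_i\ne\tilde X_i)\le\omega_i+5\xi\omega_i+\delta\le2\omega_i+\delta .$$
By (5), the expected number of edits on this branch is at most $11L\sqrt N$. Moreover $\tilde X\sim Q$ on this branch, so the expected payoff is at least $U(Q,\mathcal M)-11L/\sqrt N$. The decoy branch has probability $1/N$. It adds at most one expected edit and costs at most $1/N$ in payoff. ∎

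## E Proof of Lemma 5.1

Call the noise *small* if every Laplace variable has absolute value at most $B\sqrt N$. This event is independent of the data and fails with probability at most $Ge^{-B}$.

**Accuracy.** Let $P$ be $2p$-positive. By Lemma 3.1 with $\lambda=B$, except with probability $e^{-B}$ we have
$$n_c\ge2N/B^2,\qquad|n_{cb}-P(b\mid c)n_c|\le d\sqrt{BN}\qquad\text{for all }c,b.$$
The two-sided bound follows from the one-sided one because the deviations sum to zero over $b$.

If the noise is also small, then $\hat n_c\ge N/B^2$ and
$$|\hat n_{cb}-P(b\mid c)\hat n_c|\le(2d+1)B\sqrt N\le B^2\sqrt N/2 .$$
Thus $|\hat n_{cb}/\hat n_c-P(b\mid c)|\le\Delta/2\le p/2$. The test passes, and the rounded kernel is within $\Delta$ of $P$. The total failure probability is at most $1/N+(G+1)e^{-B}\le2/N$.

**Privacy.** Fix $P\in\Theta_k$ and $i$. Let $p_*=P(b\mid c)$ be the smallest transition probability of $P$.

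*Case 1: $p_*\ge p/8$.* Every entry of the $k$-step kernel of the context chain is at least $(p/8)^k\ge G^{-3}$. So its stationary law $\pi$ satisfies $\pi\ge G^{-3}$. With $g=B^5$, Doeblin's contraction gives, for all $j\ge g$ and all contexts $v,v'$,
$$\Big|\frac{P^j(v,v')}{\pi(v')}-1\Big|\le G^3(1-G^{-3})^{\lfloor j/k\rfloor}\le\frac1N. \tag{9}$$

Extend the chain to time $N+g$. Put $i'=\max\{i,k\}$, so that $S_i$ is a function of $C_{i'}$. Let $O$ be the list of contexts $C_j$ with $|j-i'|\ge g$.

If $i'-g\ge k$, then
$$\mathbb P(C_{i'}=v\mid O)=\frac{P^g(C_{i'-g},v)\,P^g(v,C_{i'+g})}{P^{2g}(C_{i'-g},C_{i'+g})},$$
and $\mathbb P(C_{i'}=v)/\pi(v)\in[1-1/N,1+1/N]$. Otherwise $O$ contains only later contexts, and
$$\frac{\mathbb P(C_{i'}=v\mid O)}{\mathbb P(C_{i'}=v)}=\frac{P^g(v,C_{i'+g})}{\sum_w\mathbb P(C_{i'}=w)\,P^g(w,C_{i'+g})}.$$
In both situations, (9) shows that conditioning on $O$ changes the law of $C_{i'}$ by a factor within $e^{\pm5/N}$. By Bayes' rule, conditioning on $S_i=s$ changes the law of $O$ by a factor in the same range.

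The list $O$ determines all but at most $2g$ transitions. Let $n^O$ be the counts of the transitions up to time $N$ whose two contexts lie in $O$. Given the data, the density of $\hat n$ is within a factor $e^{\pm2g/\sqrt N}$ of the Laplace density centered at $n^O$. The densities of $\hat n$ given two values of $S_i$ therefore have ratio at most
$$\exp\big(4g/\sqrt N+10/N\big)\le\exp\big(B^6/\sqrt N\big).$$
The output $\hat Q$ is a post-processing of $\hat n$.

*Case 2: $p_*<p/8$.* Suppose the noise is small and the test passes. Then $n_c\ge N/B^2-dB\sqrt N$, and $n_{cb}-pn_c\ge\frac p2\hat n_c-2B\sqrt N\ge0$. So the data lie in
$$E=\{n_c\ge N/(2B^2),\ n_{cb}\ge p\,n_c\}.$$

If $p_*=0$, this event is null. Otherwise, realize the symbols that follow successive visits to $c$ as an initial segment of an i.i.d. sequence with law $P(\cdot\mid c)$. The Chernoff bound gives
$$\mathbb P(E)\le\sum_{N/(2B^2)\le j\le N}\mathbb P\big(\mathrm{Bin}(j,p_*)\ge pj\big)\le\sum_{N/(2B^2)\le j\le N}\Big(\frac{ep_*}p\Big)^{pj}\le N\,\frac{ep_*}p\,4^{-B}\le p_*e^{-B}.$$
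Here we used $ep_*/p\le1/2$ and $pj\ge2B+1$. The bound holds for every initial law.

If $i\le k$, conditioning on $S_i=s$ changes only the initial law. If $i>k$, then $\mathbb P(S_i=s)\ge p_*$. Either way, $\mathbb P(E\mid S_i=s)\le e^{-B}$.

So, given any value of $S_i$ of positive probability, the test passes with probability at most $(G+1)e^{-B}\le e^{-B/2}$. Two conditional laws of $\hat Q$ therefore differ by at most $e^{-B/2}$ at each point. By line 1 of Algorithm 2, each point has probability at least $1/(N|\mathcal Q|)\ge e^{-B/4}$. The ratio of the two laws is thus at most $1+e^{-B/4}\le e^{B^6/\sqrt N}$. ∎
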